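\documentclass[11pt]{article}

\usepackage{times}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{url,hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{claim}[lemma]{Claim}

\newcommand{\opt}{\textrm{\sc OPT}}
\newcommand{\blaps}{\textrm{\sc BLAPS}}
\newcommand{\laps}{\textrm{\sc LAPS}}
\newcommand{\etal}{et al.\ }
\newcommand{\eps}{\epsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\ceil}[1]{\lceil #1 \rceil}

\begin{document}

\title{The Price of Unknown Page Sizes for Energy and Flow Time\\ in In-Order Broadcast Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle \vspace{-12mm}

\begin{abstract}
Moseley gave a scalable algorithm for flow time plus energy in broadcast scheduling, and a scalable non-clairvoyant algorithm for weighted flow time plus energy in the standard scheduling model. Both are deterministic and $O(1/\eps^3)$-competitive with speed $1+\eps$. We show that the two results cannot be combined. Suppose that clients must receive a page in order, and that the server learns the size of a page only on reaching its end. For the power function $2^v-1$, no deterministic algorithm has a bounded competitive ratio at any speed below the golden ratio $\varphi\approx1.618$, and every randomized algorithm with speed $1+\eps$ has ratio $2^{\Omega(1/\eps)}$. The same holds for flow time alone at a fixed speed.

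The randomized bound is tight up to the constant in the exponent. For divisible pages of size at least $1$ and any convex power function, we give a randomized $(1+\eps)$-speed algorithm that is $2^{O(1/\eps)}$-competitive against an oblivious adversary. Earlier non-clairvoyant guarantees needed speed above $2$. In the same setting, with power function $v^\alpha$ and no extra speed, the best ratio is $2^{\Theta(\alpha)}$ for deterministic algorithms and $2^{\Theta(\sqrt\alpha)}$ for randomized ones. With known sizes it is polynomial in $\alpha$.
\end{abstract}

\section{Introduction}

A wireless transmitter has two ways to save energy while it serves its clients. It can send data slowly, and it can let one transmission serve many clients who want the same page. Both make the clients wait. Moseley \cite{Moseley10} studied this tradeoff in the broadcast model with speed scaling. Requests for pages arrive online, sending at speed $v$ takes power $P(v)$ for a convex function $P$, and the objective is total flow time plus energy. In the usual \emph{integral} model a client must receive its page in order, from the beginning. In the \emph{fractional} model the order does not matter.

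For general $P$ no online algorithm has a constant competitive ratio, so the algorithm is given resource augmentation as in \cite{GuptaKP10}. An $s$-speed algorithm pays $P(v)$ to send at speed $sv$. An algorithm is \emph{scalable} if, for each $\eps>0$, it has a bounded ratio with speed $1+\eps$. There are two main theorems in \cite{Moseley10}. The first gives a $(1+\eps)$-speed $O(1/\eps^3)$-competitive algorithm for integral broadcast scheduling. The second gives the same guarantee for weighted flow time plus energy in the standard scheduling model, by an algorithm that is \emph{non-clairvoyant}: it does not know the size of a job until the job ends.

Both theorems come from one fractional algorithm, $\blaps$, which never looks at sizes. It is therefore natural to expect a scalable non-clairvoyant algorithm for integral broadcast scheduling. A server would need one if its pages were generated or compressed while being sent. The only obstacle in \cite{Moseley10} is the rounding from fractional to integral schedules. It simulates $\blaps$ ahead of the real transmissions, and the simulation needs the sizes. We show that this obstacle is inherent. \\

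\noindent {\bf Results:} All three theorems concern the integral model, with arbitrarily divisible pages of size at least $1$. Randomized algorithms face an oblivious adversary. By the \emph{fixed speed} problem we mean total flow time without energy, where the optimum has speed $1$ and the algorithm has speed $s$. Let $\varphi=(1+\sqrt5)/2$.

\begin{theorem}\label{thm:det}
Let $P(v)=2^v-1$ and $s<\varphi$. No deterministic non-clairvoyant $s$-speed algorithm has a bounded competitive ratio for flow time plus energy. The same holds for the fixed speed problem.
\end{theorem}

The function $2^v-1$ is the power needed for rate $v$ on a Gaussian channel, in suitable units, and it meets all the assumptions of \cite{Moseley10}. Randomization restores scalability, but the ratio becomes exponential.

\begin{theorem}\label{thm:rand}
For every convex power function and every $0<\eps\le1$, there is a randomized non-clairvoyant $(1+\eps)$-speed algorithm that is $2^{O(1/\eps)}$-competitive for flow time plus energy. For $P(v)=2^v-1$, every such algorithm has ratio $2^{\Omega(1/\eps)}$ as $\eps\to0$. Both bounds also hold for the fixed speed problem.
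\end{theorem}

For $P(v)=v^\alpha$, an algorithm can buy speed $s$ by multiplying its energy by $s^\alpha$. Taking $\eps=1/\alpha$ in \cite{Moseley10} thus gives ratio $O(\alpha^3)$ without augmentation when sizes are known. With unknown sizes no polynomial bound is possible.

\begin{theorem}\label{thm:alpha}
Let $P(v)=v^\alpha$ with $\alpha>1$, and allow no resource augmentation. The best competitive ratio of a deterministic non-clairvoyant algorithm for flow time plus energy is at least $\varphi^\alpha/4$ and at most $O(\alpha^22^\alpha)$. The best ratio of a randomized non-clairvoyant algorithm is $2^{\Theta(\sqrt\alpha)}$ as $\alpha\to\infty$.
\end{theorem}

The difficulty arises when a request arrives in the middle of a transmission. If the server restarts the page, it may throw away a copy that was nearly complete. If it continues, the page may turn out to be very long and must then be sent twice. Our lower bounds make the first mistake overload the server in the short run, and the second in the long run. Our algorithm restarts at random positions that are far apart, so that a restart is unlikely to fall near the end of the page. \\

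\noindent {\bf Relation to Previous work:} To our knowledge, the best previous guarantee for non-clairvoyant integral broadcast scheduling needed speed $2+\eps$, even without energy \cite{EdmondsP03,EdmondsP09}. We know of no earlier result that excludes a speed above $1$, or a ratio polynomial in $1/\eps$ or in $\alpha$.

We use several known ideas. Requesting a page again after the algorithm has worked on it is the basis of the lower bounds in \cite{KalyanasundaramPV00,EdmondsP03}. Our algorithm sets its power as in \cite{Moseley10}, and shares its speed among the latest requests as in \cite{EdmondsP09,BansalKN10}. Geometric guesses with a random exponent come from online search \cite{KaoRT96}. J\"ager \etal \cite{JagerSSW22} use them for non-clairvoyant scheduling in which an interrupted job loses its progress. In our setting preemption is free, and restarts serve to merge requests. The prices in our analysis are in the spirit of dual fitting, as in \cite{ImKMP14}. \\

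\noindent {\bf Previous work on Broadcast Scheduling:} At a fixed speed, a constant ratio for flow time requires augmentation \cite{KalyanasundaramPV00,EdmondsP03}. For unit pages, speed $1+\eps$ allows no ratio better than $\Omega(1/\eps)$ \cite{BansalCKN05}. Edmonds and Pruhs \cite{EdmondsP03} gave a non-clairvoyant $(4+\eps)$-speed $O(1)$-competitive algorithm, through a reduction that doubles the speed. Their algorithm $\laps$ \cite{EdmondsP09} lowered the speed to $2+\eps$. Robert and Schabanel \cite{RobertS07} extended the $(4+\eps)$-speed result, still with unknown sizes, to requests for sets of pages. Scalable algorithms for known sizes are due to Im and Moseley \cite{ImM12} and to Bansal, Krishnaswamy and Nagarajan \cite{BansalKN10}. Pruhs and Uthaisombut \cite{PruhsU05} compared the optimal schedules for in-order and out-of-order delivery. \\

\noindent {\bf Previous work on Non-clairvoyant Scheduling:} In the standard model, a little extra speed makes up for unknown sizes. This holds on one machine \cite{KalyanasundaramP00}, and even on unrelated machines with weights \cite{ImKMP14}, deterministically and with ratios polynomial in $1/\eps$. Without extra speed, the deterministic ratio on one machine was recently determined by Bruchhold \etal \cite{BruchholdELS26}. For flow time plus energy with $P(v)=v^\alpha$, Chan \etal \cite{ChanELLMP09} gave an upper bound of $O(\alpha^3)$ and a deterministic lower bound of $\Omega(\alpha^{1/3-\delta})$ for every $\delta>0$.

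\section{Preliminaries}

Page $p$ is an interval of data of length $\sigma_p\ge1$, and $J_{p,i}$ is the $i$th request for it. The \emph{position} of a request is the length of the prefix it has received. It is $0$ on arrival, and the request is satisfied when it reaches $\sigma_p$. The server may divide its speed among any pages and any places in those pages. Sending the data at place $x$ of page $p$ advances all requests for $p$ at position $x$, and no others. \emph{Work} is the amount of data sent. A non-clairvoyant algorithm learns $\sigma_p$ when a request for $p$ is first satisfied.

Two requests for the same page \emph{meet} at the first time that both are unsatisfied and have the same position. Before they meet, no work advances both of them. Afterwards they move together. This gives the following.

\begin{proposition}\label{prop:work}
If two requests for $p$ meet at position $y$, then at least $\sigma_p+y$ work is done on $p$ between the first arrival and their common completion. If they never meet, then satisfying both takes at least $2\sigma_p$ work.
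\end{proposition}

A power function $P:[0,\infty)\to[0,\infty)$ is convex and strictly increasing, with $P(0)=0$. Its inverse $Q$ is concave and increasing. Both $P(v)/v$ and $x/Q(x)$ are nondecreasing.

For comparison we record what known methods give. The doubling below is from \cite{EdmondsP03}.

\begin{proposition}\label{prop:two}
Let $P$ be differentiable and strictly convex, and let $0<\eps\le1/6$. There is a deterministic non-clairvoyant $2(1+6\eps)$-speed $(2/\eps^2)$-competitive algorithm.
\end{proposition}
\begin{proof}
In the fractional model, a request for $p$ is satisfied once $\sigma_p$ work has been done on $p$ after its arrival. The fractional optimum is at most the integral one. By \cite[Theorem 3.4]{Moseley10}, $\blaps$ is $(1+6\eps)$-speed $(2/\eps^2)$-competitive in the fractional model. Simulate it, and send each page cyclically at twice the simulated rate. Any $2\sigma_p$ consecutive units of the cycle contain the whole page in order, so no request is delayed. We learn $\sigma_p$ when the simulation has done only $\sigma_p/2$ work on $p$, which is before the simulation needs it.
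\end{proof}

\subsection{From Speed to Energy}

Our lower bounds first ignore energy. They show that an algorithm with small flow time must, on average over a long period, run faster than some reference schedule ever does.

\begin{definition}\label{def:trap}
The class of deterministic, or of randomized, non-clairvoyant algorithms is \emph{$(\gamma,R)$-trapped} if there are numbers $u,B,T>0$ with the following property. For every algorithm in the class, with no limit on its speed, there is a (possibly random) instance such that:
\begin{enumerate}
\item[(a)] Some offline \emph{reference schedule} has speed at most $u$, expected work at most $2uT$, and expected flow time at most $BT$.
\item[(b)] If the algorithm's expected flow time is less than $RBT$, then there is a (possibly random) set of times $I$ with $T\le\Ex|I|<\infty$ during which its expected work is at least $\gamma u\,\Ex|I|$.
\end{enumerate}
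\end{definition}

The next lemma follows by scaling and convexity. It is proved in Appendix \ref{sec:red}.

\begin{lemma}\label{lem:red}
Suppose a class is $(\gamma,R)$-trapped. Then for all sufficiently large $v$, every $s$-speed algorithm in the class has competitive ratio at least
\[
\frac14\min\Big\{R,\ \frac{P(\gamma v/s)}{P(v)}\Big\}
\]
for flow time plus energy. If $s<\gamma$, the ratio for the fixed speed problem is at least $R$.
\end{lemma}

\subsection{The Algorithm}\label{sec:alg}

Let $s=1+\eps$, $\beta=\eps/20$ and $L=e^{1/\beta}$. The algorithm maintains a collection of \emph{runs}. A run sends one page in order, starting from position $0$. It has a \emph{limit} and a set of requests, its \emph{members}, both fixed when it is created. A request is \emph{alive} from its arrival until a run containing it reaches the end of the page. By then the request is satisfied. Every alive request is a member of exactly one current run.

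Let $n(t)$ be the number of alive requests. The algorithm uses power $n(t)$, so its speed is $sQ(n(t))$. The $\ceil{\beta n(t)}$ alive requests that arrived last are \emph{active}, with ties broken in a fixed order. Each active request gets an equal share of the speed and spends it on its own run. Runs change by three rules.
\begin{enumerate}
\item {\bf Arrival}: When $J_{p,i}$ arrives, create an \emph{initial} run with limit $\beta2^{-i}$ whose only member is $J_{p,i}$.
\item {\bf Completion}: When a run reaches the end of its page, remove it.
\item {\bf Restart}: When a run $q$ for page $p$ reaches its limit $y$ and the page has not ended, draw a fresh uniform $U\in[0,1]$ and set $\ell=yL^{1+U}$. Remove \emph{all} runs for $p$ whose limit is less than $\ell$, including $q$. Put their members into one new run with limit $\ell$. We call $q$ the \emph{parent} of the new run.
\end{enumerate}
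Simultaneous events are handled one at a time, with arrivals last. For the fixed speed problem we take $Q(x)=1$ for all $x>0$.

\section{Lower Bounds}

In both constructions each page first receives a \emph{heavy} request, which is a batch of identical requests arriving together. It may later receive single requests, which we call \emph{light}. We write $D$ for the sum, over all pages, of the time that the heavy request waits under the algorithm. Each batch is counted once in $D$.

\subsection{Deterministic Algorithms}

The adversary ends a page just after the algorithm restarts it, and makes the page long if the algorithm does not. Suppose that restarted pages make up a fraction $z$ of the volume. To keep up with the heavy requests, the algorithm needs speed about $1+z$. In the long run it does $2+z$ units of work for every $1+z$ units of the reference schedule. The two bounds balance at $1+z=\varphi$.

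The adversary cannot fix a size until the algorithm has acted, so the algorithm may try to stall. We therefore run many copies of the construction at widely separated scales. The reference schedule serves them with little interference, while stalling in many of them is expensive.

\begin{lemma}\label{lem:det}
For every $\gamma<\varphi$ and $R\ge1$, deterministic algorithms are $(\gamma,R)$-trapped.
\end{lemma}

Choose $\eta\le1/10$ such that $1/\eta$ is an integer and $\varphi(1-7\eta)\ge\gamma$. Set
\[
K=\ceil{15R/\eta^2},\quad x_i=K^{2i}\ \ (1\le i\le K),\quad S=Kx_K,\quad H=KS/\eta,\quad u=1+\eta,\quad B=7H/\eta .
\]
The instance has $M$ rounds, where $M$ is so large that $T=MH$ satisfies $RBS/\eta\le\eta T$. A heavy request consists of $H$ requests. A round is a \emph{busy phase} of length $H$ followed by a \emph{quiet phase}.

During a busy phase there are $K$ \emph{lanes}, and each opens a new page at the start of the phase. When lane $i$ opens page $p$ at time $a_p$, a heavy request for $p$ arrives. There are three cases.
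\begin{itemize}
\item If the heavy request has not reached position $x_i$ by time $a_p+Kx_i$, set $\sigma_p=x_i$. The page is \emph{slow}. In the other two cases, a light request arrives at the moment the heavy request reaches $x_i$.
\item If the two requests meet at a position $y<Kx_i$, set $\sigma_p=\min\{(1+\eta)y,Kx_i\}$. A second light request arrives when they are satisfied. The page is \emph{restarted}.
\item Otherwise $\sigma_p=Kx_i$ and the two requests never meet. The page is \emph{continued}.
\end{itemize}
After the heavy request is satisfied, the lane waits for time $(K+1)\sigma_p$ and then opens its next page.

All arrivals stop when the busy phase ends. A page whose heavy request is unsatisfied at that time is called \emph{cut}, and is not counted as any of the three types above. If its size is still undecided, set it to $Kx_i$. The length of the quiet phase is $2\eta H$ plus the total size of the pages restarted in this round.

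No size is ever set to a position that the heavy request has already reached without finishing. Hence the algorithm behaves in the same way when the resulting instance is fixed in advance. Sizes in lane $i$ lie in $[x_i,Kx_i]$. In one round a lane opens pages of total size at most $H/K+S$, so all lanes together open at most $(1+\eta)H$. The cut pages of a round have total size at most $KS=\eta H$.

\begin{claim}
Condition (a) of Definition \ref{def:trap} holds.
\end{claim}
\begin{proof}
The reference schedule sends a first copy of each page $p$, which becomes \emph{ready} at time $r_p=a_p+\sigma_p$. It works on ready copies at speed $u$, giving preemptive priority to lower lanes, and to older copies within a lane.

We show that the copy of a page $p$ in lane $i$ is finished by time $r_p+2\sigma_p/\eta$. The next copy in the lane is ready no earlier than $r_p+K\sigma_p$, and $K\ge2/\eta$. So by induction we may assume that the earlier copies in lane $i$ are finished by $r_p$. Let $f$ be the time at which the copy of $p$ is finished. Let $t_0\le r_p$ be the earliest time such that the server works on lanes below $i$ throughout $[t_0,r_p)$, and put $\lambda=f-t_0$.

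During $[t_0,f]$ the server is always working, either on $p$ or on copies from lower lanes that became ready in this interval. By the spacing of the ready times, lane $j$ contributes at most $\lambda/K+Kx_j$ such work. Since $\sum_{j<i}Kx_j\le x_i\le\sigma_p$, we get
\[
(1+\eta)\lambda\le\lambda+2\sigma_p ,
\]
and so $\lambda\le2\sigma_p/\eta$. In particular, the heavy request for $p$ waits at most $3\sigma_p/\eta$.

All first copies are finished within $3S/\eta\le\eta H$ of the end of the busy phase. The reference schedule then sends a second copy of each restarted or cut page, and these fit in the quiet phase. The light request of a continued page arrives by time $a_p+Kx_i=r_p$, so the first copy serves it. Thus every request is satisfied in its own round, and the total work is at most $2(1+\eta)T=2uT$.

A round lasts at most $3H$. It has at most $2(1+\eta)H/K^2\le H$ light requests. Its flow time is therefore at most $H\cdot(3/\eta)(1+\eta)H+3H^2\le7H^2/\eta=BH$.
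\end{proof}

\begin{claim}
Condition (b) of Definition \ref{def:trap} holds.
\end{claim}
\begin{proof}
Suppose the algorithm's flow time is less than $RBT$. Then $D<7RT/\eta$. Let $V_s$, $V_r$ and $V_c$ be the total sizes of the slow, restarted and continued pages.

At each moment of a busy phase, each lane either has an unsatisfied heavy request or is waiting after a page that is not cut. Hence $KT\le D+(K+1)(V_s+V_r+V_c)$. The heavy request of a slow page waits at least $K\sigma_p$, so $V_s\le D/K$. By the choice of $K$,
\begin{equation}\label{eqn:volume}
V_r+V_c\ \ge\ T-\frac{T+2D}{K}\ \ge\ (1-\eta)T .
\end{equation}

Put $z=V_r/T$. Let $I_1$ be the union of the busy phases, so that $|I_1|=T$. By Proposition \ref{prop:work}, a restarted page receives at least $\sigma_p+\sigma_p/(1+\eta)\ge(2-\eta)\sigma_p$ work in $I_1$. A continued page receives at least $\sigma_p$. By (\ref{eqn:volume}), the average speed on $I_1$ is at least
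\[
(2-\eta)z+(1-\eta-z)=(1-\eta)(1+z).
\]

Let $I_2$ extend from time $0$ until $\eta T$ after the last round, so that $|I_2|=(1+z+3\eta)T$. A request that is unsatisfied at the end of $I_2$ has waited at least $\eta T$. There are at most $RB/\eta$ such requests, and their pages have total size at most $RBS/\eta\le\eta T$. Every other continued page receives at least $2\sigma_p$ work in $I_2$. Every other restarted page receives at least $(3-\eta)\sigma_p$, because its second light request needs a further $\sigma_p$. The average speed on $I_2$ is therefore at least
\[
\frac{(3-\eta)z+2(1-\eta-z)-3\eta}{1+z+3\eta}\ \ge\ \frac{1-3\eta}{1+3\eta}\cdot\frac{2+z}{1+z}.
\]

If $1+z<\varphi$, then $(2+z)/(1+z)>1+1/\varphi=\varphi$. So on $I_1$ or on $I_2$ the average speed is at least $(1-6\eta)\varphi\ge(1-7\eta)\varphi u\ge\gamma u$.
\end{proof}

This proves Lemma \ref{lem:det}. To obtain Theorem \ref{thm:det}, take $s<\gamma<\varphi$. For $P(v)=2^v-1$ the quotient $P(\gamma v/s)/P(v)$ tends to infinity. Lemma \ref{lem:red} then gives ratio at least $R/4$ for every $R$, and ratio at least $R$ for the fixed speed problem.

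\subsection{Randomized Algorithms}

An oblivious adversary cannot see where the algorithm restarts. Instead it draws the sizes so that $K$ scales carry equal volume. Restarting every page that passes a given position then costs a fraction $\Omega(1/K)$ of the volume, wherever in these scales the position lies.

\begin{lemma}\label{lem:rand}
For every even $K\ge2$, randomized algorithms are $(\gamma,R)$-trapped with
\[
\gamma=1+\frac{2}{25K}\qquad\text{and}\qquad R=\frac{2^{K/2}}{40000K^4}.
\]
\end{lemma}

Set $\eta=1/(100K)$, $u=1+\eta$ and $d=2^{K/2}$. Then $\gamma=1+8\eta$ and $R=\eta^2d/(4K^2)$. The page sizes are independent, and take the value $2^j$ with probability $2^{-j}/(1-2^{-K})$ for $1\le j\le K$. Their mean is $\mu=K/(1-2^{-K})\le2K$, and each value of $j$ contributes $\mu/K$ to it. For $1\le y<2^K$, choosing $j$ with $2^{j-1}\le y<2^j$ shows that
\begin{equation}\label{eqn:tail}
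y\Pr[\sigma_p>y]\ \ge\ 2^{j-1}\Pr[\sigma_p=2^j]\ =\ \frac{\mu}{2K}.
\end{equation}
Choose an integer $h$ such that $H=h\mu$ satisfies $\eta H\ge4^KK/\eta$, and set $B=2hK/\eta$. The instance has $M$ rounds, where $M$ is so large that $T=MH$ satisfies $2^KRB/\eta\le\eta T$.

We measure time from the start of the round. A new page is opened at each of the times $0,\mu,\dots,(h-1)\mu$. It receives a heavy request, consisting of $h$ requests, when it is opened, and a light request $d$ time units later. All of these arrive before time $(1+\eta)H$, which we call the \emph{cutoff}.

The reference schedule reserves a channel of speed $u/K$ for each of the $K$ sizes. A first copy of page $p$ becomes ready $\sigma_p$ time units after $p$ is opened, and each channel sends its copies in order. If $\sigma_p\ge d$, this copy also serves the light request. Once the cutoff has passed and all first copies are finished, the reference schedule sends a second copy of each page with $\sigma_p<d$, at speed $u$. The next round begins when it is done. The instance does not depend on the algorithm.

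\begin{claim}\label{clm:ref}
The expected length of a round is at most $(3/2+2\eta)H$, and condition (a) of Definition \ref{def:trap} holds.
\end{claim}
\begin{proof}
We use Kingman's bound \cite{Kingman62}: if $Z_1,Z_2,\dots$ are independent and identically distributed with negative mean, $W_1=0$ and $W_{i+1}=\max\{0,W_i+Z_i\}$, then $\Ex W_i\le\mathrm{Var}(Z_1)/(2|\Ex Z_1|)$ for all $i$.

On the channel for size $2^j$, a copy takes time $b=2^jK/u$. Let $Z_i=b\cdot\ind{\text{the $i$th page has size }2^j}-\mu$. Then $W_i$ is the backlog of the channel, measured in time, just before time $(i-1)\mu+2^j$. We have $\Ex Z_i=-\mu\eta/u$ and $\mathrm{Var}(Z_i)\le b\mu/u$, so $\Ex W_i\le b/(2\eta)$.

The backlog $W_i$ is independent of the size of the $i$th page. Given that this size is $2^j$, the heavy request therefore waits at most $2^j+b/(2\eta)+b\le2^jK/\eta$ in expectation. The heavy requests of a round have expected flow time at most $hHK/\eta$.

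The channel is finished by time $H+2^j+W_{h+1}$. Summing over the channels, the expected time by which the first copies overrun $H$ is at most $2^{K+1}K/\eta\le\eta H$. The second copies have expected total size at most $H/2$. This gives the bound on the length of a round, and bounds the expected total work by $3T/2$. The light requests of a round have expected flow time at most $2hH\le hHK/\eta$. So the expected total flow time is at most $BT$.
\end{proof}

\begin{claim}
Condition (b) of Definition \ref{def:trap} holds.
\end{claim}
\begin{proof}
Suppose the algorithm's expected flow time is less than $RBT$. Then $\Ex D\le RBT/h=\eta dT/(2K)$. Let $I_1$ consist of the part of each round up to its cutoff. Let $I_2$ extend from time $0$ until $\eta T$ after the last round. Then $|I_1|=(1+\eta)T$, and $T\le\Ex|I_2|\le(3/2+3\eta)T$ by Claim \ref{clm:ref}.

Call a page \emph{overdue} if its heavy request is unsatisfied at the cutoff of its round. Such a request waits at least $\eta H$, so overdue pages have expected total size at most $2^K\Ex D/(\eta H)\le\eta T$. Call a page \emph{unfinished} if it has an unsatisfied request at the end of $I_2$. Unfinished pages have expected total size at most $2^KRB/\eta\le\eta T$.

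For a page $p$, consider the execution in which $\sigma_p$ is replaced by $2^K$, while all other sizes and the algorithm's random bits are unchanged. If the heavy and light requests for $p$ meet by the cutoff in this execution, let $Y_p<2^K$ be the position at which they meet. Otherwise let $Y_p=\infty$. By construction $Y_p$ is independent of $\sigma_p$.

The arrivals up to the cutoff do not depend on $\sigma_p$. Hence the true execution agrees with the modified one until the cutoff, or until the heavy request reaches $\sigma_p$ if that comes first. Two facts about the true execution follow. If $\sigma_p>Y_p$, the requests meet at $Y_p$. If $Y_p=\infty$ and $p$ is not overdue, they never meet.

If $Y_p<1$ the requests meet, so the heavy request waits at least $d$. Thus
\begin{equation}\label{eqn:early}
\mu\sum_p\Pr[Y_p<1]\ \le\ \mu\,\Ex D/d\ \le\ \eta T .
\end{equation}
Let $\theta$ be the average of $\Pr[1\le Y_p<\infty]$ over all $T/\mu$ pages.

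By Proposition \ref{prop:work}, a page that is not overdue receives at least $\sigma_p+Y_p\ind{\sigma_p>Y_p}$ work in $I_1$, where the second term is $0$ if $Y_p=\infty$. This quantity is at most $2\sigma_p$. By independence and (\ref{eqn:tail}), its expected sum over all pages is at least $(1+\theta/(2K))T$. Removing the overdue pages gives
\[
\Ex[\text{work in }I_1]\ \ge\ \Big(1+\frac{\theta}{2K}-2\eta\Big)T .
\]
A page that is neither overdue nor unfinished receives at least $\sigma_p(2-\ind{Y_p<\infty})$ work in $I_2$. By independence and (\ref{eqn:early}), the expected sum of this quantity over all pages is at least $(2-\theta-\eta)T$. Removing the overdue and unfinished pages gives
\[
\Ex[\text{work in }I_2]\ \ge\ (2-\theta-5\eta)T .
\]

Recall that $\eta\le1/200$. If $\theta\ge1/4$, the first bound is at least $(1+10.5\eta)T\ge(1+8\eta)(1+\eta)^2T=\gamma u|I_1|$. If $\theta<1/4$, the second bound is at least $1.7T$, while $\gamma u\,\Ex|I_2|\le1.6T$.
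\end{proof}

This proves Lemma \ref{lem:rand}. For small $\eps$, let $K$ be the largest even integer below $2/(25\eps)$. Then $\gamma>1+\eps$ and $R=2^{\Omega(1/\eps)}$, so Lemma \ref{lem:red} gives the lower bounds of Theorem \ref{thm:rand}.

\section{Analysis of the Algorithm}

Fix an instance and an offline schedule $\opt$, with flow time $F^*$, energy $E^*$ and speed $s^*(t)$. For the fixed speed problem, $E^*=0$ and $s^*(t)\le1$. Let $F=\int n(t)\,dt$. The algorithm's flow time and its energy are each at most $F$.

The limit of the run containing a given request never decreases. Each restart takes some request whose limit is below its page size, and multiplies that limit by at least $L$. So the number of runs is bounded in terms of the instance alone. Each run receives at most one page of work, and the speed is at least $sQ(1)$ while any request is alive. Hence $F$ is bounded, and so are all random variables below.

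Define the \emph{price} at time $t$ to be $\pi(t)=n(t)/Q(n(t))$, or $0$ if $n(t)=0$. The \emph{value} of some work is its amount times the price when it is done. The total value of the algorithm's work is
\[
\int\pi(t)\,sQ(n(t))\,dt=sF .
\]
We will show that in expectation this is at most $1+\eps/2$ times the value of the work of $\opt$, plus a multiple of $F^*$.

\subsection{Change of the Price}

\begin{lemma}\label{lem:price}
If a request is active at time $t$, then $\pi(t')\ge(1-\beta)\pi(t)$ for every time $t'$ between its arrival and $t$.
\end{lemma}
\begin{proof}
At time $t$, at least $n(t)-\ceil{\beta n(t)}+1\ge(1-\beta)n(t)$ alive requests arrived no later than this one. All of them were alive at $t'$, so $n(t')\ge(1-\beta)n(t)$. If $n(t')\le n(t)$, the claim follows because $Q$ is nondecreasing. Otherwise it follows because $x/Q(x)$ is nondecreasing.
\end{proof}

For a run $r$ that is not initial, let $\pi_r$ be the price just before the time at which $r$ is created.

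\begin{lemma}\label{lem:parent}
All work on $r$ is done at price at most $\pi_r/(1-\beta)$. All work on the parent of $r$ is done at price at least $(1-\beta)\pi_r$.
\end{lemma}
\begin{proof}
Work on $r$ is done by an active member of $r$, and every member arrived strictly before $r$ was created. Lemma \ref{lem:price} gives the first claim. Just before the parent reaches its limit, one of its members is active. That member arrived no later than the creation of the parent, so Lemma \ref{lem:price} gives the second claim.
\end{proof}

A \emph{group} $\tau$ is a maximal set of requests for one page that $\opt$ satisfies at the same time $f_\tau$. Let $\sigma_\tau$ be the size of that page, and let $a_\tau$ be the last arrival time in $\tau$. Let $\pi_\tau$ be the minimum price during $[a_\tau,f_\tau)$.

\begin{lemma}\label{lem:opt}
$\sum_\tau\sigma_\tau\pi_\tau\le F+E^*$.
\end{lemma}
\begin{proof}
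The work of $\opt$ that advances the last request of $\tau$ has value at least $\sigma_\tau\pi_\tau$. Requests in different groups never meet under $\opt$, so no work is counted twice. The sum is thus at most $\int\pi(t)s^*(t)\,dt$. Consider a time with $n(t)>0$. If $s^*(t)\le Q(n(t))$, the integrand is at most $n(t)$. Otherwise $P(s^*(t))/s^*(t)\ge\pi(t)$ by convexity, and the integrand is at most $P(s^*(t))$.
\end{proof}

\subsection{Charging the Runs}

Each unit of the algorithm's work comes from the share of one request. Call the work \emph{early} if $\opt$ has not yet satisfied that request, and \emph{late} otherwise. An active request produces value at rate $sn(t)/\ceil{\beta n(t)}\le s/\beta$. Therefore
\begin{equation}\label{eqn:earlywork}
\text{the value of all early work is at most }\ \frac{s}{\beta}F^* .
\end{equation}
By Lemma \ref{lem:price},
\begin{equation}\label{eqn:latework}
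\text{late work by a request in group $\tau$ is done at price at most }\ \frac{\pi_\tau}{1-\beta}.
\end{equation}

Call a non-initial run \emph{prepaid} if all the work on its parent was early. For any other non-initial run $r$, its \emph{witness} is the earliest-arriving request that did a positive amount of late work on the parent. We \emph{charge} $r$ to the group of its witness.

\begin{lemma}\label{lem:prepaid}
The work on initial runs and prepaid runs has total value at most
\[
\frac{2sL^2}{\beta}F^*+\frac{\beta}{1-\beta}\sum_\tau\sigma_\tau\pi_\tau .
\]
\end{lemma}
\begin{proof}
The initial runs of the requests in a group $\tau$ receive at most $\sum_i\beta2^{-i}\le\beta\sigma_\tau$ work. By (\ref{eqn:latework}), the second term bounds the value of the late work on initial runs.

A parent with limit $y$ receives exactly $y$ work, and its child receives at most $L^2y$. By Lemma \ref{lem:parent}, the value of a prepaid run is at most $L^2/(1-\beta)^2$ times the value of its parent, all of which is early. A run has at most one child. So the prepaid runs and the early work on initial runs together have at most $1+L^2/(1-\beta)^2\le2L^2$ times the value of all early work. Now apply (\ref{eqn:earlywork}).
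\end{proof}

The next lemma explains why a restart absorbs every run with a smaller limit. It is also the only place where randomness is used.

\begin{lemma}\label{lem:charged}
The expected value of the work on runs charged to $\tau$ is at most $\frac{1+4\beta}{(1-\beta)^3}\,\sigma_\tau\Ex[\pi_\tau]$.
\end{lemma}
\begin{proof}
Write $\sigma=\sigma_\tau$. Let $r_1,r_2,\dots$ be the runs charged to $\tau$, in order of creation. Let $\ell_k$ be the limit of $r_k$, and let $y_k<\sigma$ be the limit of its parent. Each $r_k$ is created after time $f_\tau$, since its witness has done late work.

By Lemma \ref{lem:parent} and (\ref{eqn:latework}), the price of that late work is at least $(1-\beta)\pi_{r_k}$ and at most $\pi_\tau/(1-\beta)$. Using Lemma \ref{lem:parent} again, all work on $r_k$ is done at price at most $\pi_\tau/(1-\beta)^3$.

We claim that $y_{k+1}\ge\ell_k$. The witness of $r_{k+1}$ belongs to $\tau$, so it arrived before $f_\tau$. It is still alive when $r_{k+1}$ is created, so it was alive when $r_k$ was created. Immediately after that restart, every alive request for the page is in a run with limit at least $\ell_k$. The limit of the witness's run never decreases, and the claim follows.

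Since $y_{k+1}<\sigma$, only the last of the runs can have a limit of $\sigma$ or more. Their total work is therefore at most
\[
\sigma+\sum_k\ell_k\ind{\ell_k<\sigma}.
\]
The claim also gives $y_{k+1}\ge Ly_k$. Summing from the last run backwards,
\[
\sum_k\min\{\sigma,L^2y_k\}\ \le\ \sigma\Big(3+\frac1L+\frac1{L^2}+\cdots\Big)\ \le\ 4\sigma .
\]

Consider any restart, and condition on everything that happened before its variable $U$ is drawn. This determines the parent's limit $y$ and whether the new run is charged to $\tau$. If it is, the time is past $f_\tau$, so $\pi_\tau$ is determined as well. The new limit $\ell$ has density $1/(x\ln L)=\beta/x$ on $[Ly,L^2y]$. So the conditional expectation of $\ell\ind{\ell<\sigma}$ is at most $\beta\min\{\sigma,L^2y\}$. Summing over the boundedly many restarts,
\[
\Ex\Big[\pi_\tau\sum_k\ell_k\ind{\ell_k<\sigma}\Big]\ \le\ \beta\,\Ex\Big[\pi_\tau\sum_k\min\{\sigma,L^2y_k\}\Big]\ \le\ 4\beta\sigma\,\Ex[\pi_\tau].
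\]
Together with the bound on the price, this proves the lemma.
\end{proof}

Every run is initial, prepaid or charged. Combining Lemmas \ref{lem:opt}, \ref{lem:prepaid} and \ref{lem:charged} gives
\[
(1+\eps)\,\Ex F\ \le\ \frac{1+5\beta}{(1-\beta)^3}\,(\Ex F+E^*)+\frac{2sL^2}{\beta}F^* .
\]
Since $\beta\le1/20$, the first fraction is at most $(1+5\beta)/(1-3\beta)\le1+10\beta=1+\eps/2$. With $s\le2$ we get $\frac\eps2\Ex F\le\frac32E^*+\frac{4L^2}{\beta}F^*$. The algorithm's cost is at most $2F$, so we have the following.

\begin{theorem}\label{thm:upper}
With speed $1+\eps$, where $0<\eps\le1$, the algorithm of Section \ref{sec:alg} has expected flow time plus energy at most
\[
\frac{6}{\eps}\,E^*+\frac{320\,e^{40/\eps}}{\eps^2}\,F^* .
\]
\end{theorem}

This completes the proof of Theorem \ref{thm:rand}. It remains to treat $P(v)=v^\alpha$.

\begin{proof}[Proof of Theorem \ref{thm:alpha}]
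With $s=1$, the bound of Lemma \ref{lem:red} is $\frac14\min\{R,\gamma^\alpha\}$. Letting $R\to\infty$ and $\gamma\to\varphi$ in Lemma \ref{lem:det} gives $\varphi^\alpha/4$ for deterministic algorithms. In Lemma \ref{lem:rand}, the choice $K=2\ceil{\sqrt\alpha}$ makes both $R$ and $\gamma^\alpha$ equal to $2^{\Omega(\sqrt\alpha)}$.

For the upper bounds, an $s$-speed algorithm can be run without augmentation at $s^\alpha$ times its energy. Proposition \ref{prop:two} with $\eps=1/(6\alpha)$ gives a deterministic ratio of at most $72\alpha^2\cdot2^\alpha(1+1/\alpha)^\alpha=O(\alpha^22^\alpha)$. Theorem \ref{thm:upper} with $\eps=1/\sqrt\alpha$ gives a randomized ratio of at most $320\,\alpha\,e^{41\sqrt\alpha}$.
\end{proof}

\section{Conclusion}

The guarantee of \cite{Moseley10} survives in-order delivery, and it survives unknown sizes. We have shown that for general power functions it does not survive both. Deterministic algorithms are then not scalable, and the best randomized ratio is $2^{\Theta(1/\eps)}$.

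We have not determined the exact speed that deterministic algorithms need. It lies between $\varphi$ and $2$, and the base of the exponential in Theorem \ref{thm:alpha} has the same gap. Our algorithm also uses $\eps$ and a lower bound on the page sizes, and we do not know whether it can do without them.

\appendix

\section{Reduction from Speed to Energy}\label{sec:red}

Here we prove Lemma \ref{lem:red}. Let $u,B,T$ be as in Definition \ref{def:trap}. Take any $v\ge u$ with $P(v)\ge B$, and let $m=\ceil{P(v)/B}$. Then $P(v)\le mB\le2P(v)$. To \emph{scale} an instance, multiply every size by $v/u$ and replace every request by $m$ identical requests.

Let $A$ be an $s$-speed algorithm in the class. Define an algorithm $A'$ that runs $A$ on the scaled version of its input and divides all positions and speeds by $v/u$. Then $A'$ belongs to the same class, and its flow time is $1/m$ times that of $A$. Take the instance that Definition \ref{def:trap} provides for $A'$, and give its scaled version to $A$.

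The scaled reference schedule has speed at most $v$. By convexity it spends at most $P(v)/v$ energy per unit of work, and its expected work is at most $2vT$. Its expected flow time is at most $mBT\le2P(v)T$. So the expected optimal cost is at most $4P(v)T$.

If $A'$ has expected flow time at least $RBT$, then $A$ has expected flow time at least $RmBT\ge RP(v)T$. Otherwise $A$ does expected work at least $\gamma v\,\Ex|I|$ during the set $I$ of condition (b). Let $s_A(t)$ be the speed at which $A$ sends. Jensen's inequality, applied jointly over the random outcome and the time $t\in I$, shows that the expected energy of $A$ is at least
\[
\Ex\int_IP\Big(\frac{s_A(t)}{s}\Big)dt\ \ge\ \Ex|I|\cdot P\Big(\frac{\Ex\int_Is_A(t)\,dt}{s\,\Ex|I|}\Big)\ \ge\ T\,P(\gamma v/s).
\]
In both cases the expected cost of $A$ is at least $\frac14\min\{R,P(\gamma v/s)/P(v)\}$ times the expected optimal cost. Some fixed instance in the support then has at least this ratio.

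For the fixed speed problem, stretch time by a factor $u$ instead of scaling, so that the reference schedule has speed at most $1$. An algorithm with speed $s<\gamma$ on the stretched instance has speed at most $su<\gamma u$ on the original one. The set $I$ of condition (b) therefore cannot exist. So the algorithm's expected flow time is at least $R$ times that of the reference schedule. \hfill$\Box$

\end{document}
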